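# The Price of Collusion in the Shuffled Model of Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the shuffled model, each user sends one batch of anonymous messages to an untrusted analyst. If no user colludes with the analyst, this model is known to be as powerful as the central model. If two thirds of the users collude, it is exponentially weaker. We give nearly matching bounds on the cost of $t$ colluders.

Take any $(1,o(1/k))$-differentially private central-model algorithm that uses $k$ i.i.d. samples from a finite universe $\mathcal X$. We show that a one-round shuffled protocol with $\tilde O(t\,k^2\log^2|\mathcal X|)$ users reproduces its output distribution to within any constant distance, while remaining $(1,\delta)$-private against any $t\ge1$ colluders. The dependence on $1/\delta$ is polylogarithmic. The protocol uses no public randomness and no computational assumption, but we do not bound its communication or running time.

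Conversely, for small inverse-polynomial $\delta$ and $t\ge\ln(k\ln|\mathcal X|)$, some central-model algorithms require $\tilde\Omega(t\,k^2\log|\mathcal X|)$ users. Even one colluder forces the number of users to grow with $|\mathcal X|$.

The upper bound rests on a structural fact: every such central-model algorithm is approximated by one run of the exponential mechanism with additive scores, followed by post-processing.

## 1 Introduction

The shuffled model [BEM+17, CSUZZ19, EFM+19] replaces the trusted curator of differential privacy with an anonymous channel. Cheu, Smith, Ullman, Zeber, and Zhilyaev [CSUZZ19] showed that this channel nearly recovers central-model accuracy for sums, and they asked for a characterization of its power. They also observed that privacy now depends on the behavior of other users, so a protocol should rely only on a lower bound on the number of honest ones.

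Their question has since been answered at two extremes. When every user is honest, the shuffled model can realize any central-model algorithm [BEGI25]. When only a third are honest, natural learning problems need exponentially more data than in the central model [CU21]. Neither result covers a large population in which the analyst controls a small number of devices.

Secure computation alone does not settle this case. An analyst who controls $t$ users can remove their messages, generate new ones for other inputs, and decode again. It therefore learns the output for *every* choice of those $t$ inputs, with the honest users' data and noise held fixed. This whole table must be private. One could try running a $k$-sample algorithm on a secret random subset of the $n$ users. But the subset contains a colluder with probability about $kt/n$, so this argument gives only $\delta\approx kt/n$, whereas meaningful privacy needs $\delta\ll1/n$.

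We make two main contributions.

- We show that every private central-model algorithm on $k$ i.i.d. samples from a finite universe can be emulated against $t$ colluders by $\tilde O(t\,k^2\log^2|\mathcal X|)$ users, with polylogarithmic dependence on $1/\delta$. So, when communication is unrestricted, the two models solve the same statistical problems with polynomially many samples, even if an inverse-polynomial fraction of the users collude. The main step shows that selection, the benchmark problem of [CSUZZ19], is complete for the central model when it is solved by the exponential mechanism.

- We show that this overhead is optimal up to a factor $\tilde O(\log|\mathcal X|)$ once $t$ is at least logarithmic. Group privacy suggests that $tk$ users should suffice. In fact the dependence on $k$ must be quadratic, and a factor nearly linear in the length of a record is unavoidable.

### 1.1 Background and Related Work

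**Robust Shuffled Protocols.** Balcer, Cheu, Joseph, and Mao [BCJM21] formalized privacy against dropouts and collusion. They, and then Cheu and Ullman [CU21], proved lower bounds when a constant fraction of the users is dishonest. Our lower bound uses their hybrid argument as one step. Beimel, Haitner, Nissim, and Stemmer [BHNS20] used the attack described above to prove an impossibility result for one round. They also showed that two rounds and an honest majority suffice for any central-model algorithm. We consider only one round. Lower bounds in terms of the number of messages appear in [BHNS20, CGKM21].

**Non-Interactive Secure Computation.** The table exposed by the attack is called the *residual function* [HLP11]. Halevi, Ishai, Kushilevitz, and Rabin [HIKR23] defined additive randomized encodings, and called an encoding *robust* if it leaks only the residual function. Computationally secure robust encodings have been built using obfuscation [HIKR23, BF24]. Bitansky, Erabelli, Garg, and Ishai [BEGI25] built statistically secure non-robust encodings for all functions. As a tool, Appendix A derives from their theorem the robustness that we need. The body of the paper concerns the separate problem of making the residual function differentially private.

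**Reductions Among Private Algorithms.** Sampling from a Bayesian posterior is a known instance of the exponential mechanism [MT07, WFS15]. We show that, with a suitable prior, it emulates any private algorithm. Related simulations include that of $k$-wise statistical queries by ordinary ones [FG17], and the reductions between privacy and replicability [BGH+23]. Asi et al. [AFN+26] recently proposed a federated primitive that supports selection with additive scores, and gave several applications of it.

## 2 Overview of Results

**The Model.** There are $n$ users, each holding a record in a finite universe $\mathcal X$ with $|\mathcal X|\ge2$. All users apply the same randomized encoder, and the analyst sees the resulting messages in random order. A protocol is *$t$-robustly $(\varepsilon,\delta)$-private* if the shuffled messages of any $n-t$ or more users are $(\varepsilon,\delta)$-differentially private.

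A protocol *$\beta$-emulates* an algorithm $M:\mathcal X^k\to\mathcal Z$ if, for every distribution $P$, its output on $n$ samples from $P$ is within total variation distance $\beta$ of the output of $M$ on $k$ samples from $P$. It then solves any learning, estimation, or testing problem that $M$ solves, with failure probability larger by at most $\beta$.

Throughout, $\varepsilon,\delta\in(0,1]$, the letters $C$ and $c$ denote positive absolute constants, and
$$\ell=\ln(10n/\delta).$$
The notations $\tilde O$ and $\tilde\Omega$ hide factors polylogarithmic in $t$, $k$, $\log|\mathcal X|$, and $1/\delta$.

### 2.1 Algorithmic Results

**Theorem 2.1.** *Let $\beta\in(0,\frac12]$, and let $M:\mathcal X^k\to\mathcal Z$ be $(1,\frac{\beta}{40k})$-differentially private. If*
$$n\ \ge\ C\left(\frac{k^2}{\beta^2}\ln^2\frac{k|\mathcal X|}{\beta}+\ell\right)\left(t+\frac{\ell^4}{\varepsilon^2}\right),$$
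*then some $t$-robustly $(\varepsilon,\delta)$-private protocol for $n$ users $\beta$-emulates $M$.*

The same method releases synthetic data for any family of linear queries, on worst-case datasets.

**Theorem 2.2.** *Let $\alpha\in(0,\frac12]$, and let $\mathcal Q$ be a finite set of functions $\mathcal X\to[0,1]$. If*
$$n\ \ge\ C\left(\frac{\ln(2|\mathcal Q|)\,\ln(|\mathcal X|/\alpha)}{\alpha^2}+\ell\right)\left(t+\frac{\ell^4}{\varepsilon^2}\right),$$
*then some $t$-robustly $(\varepsilon,\delta)$-private protocol outputs a distribution $\mathbf h$ on $\mathcal X$ such that, for every dataset,*
$$\mathbb E\,\max_{q\in\mathcal Q}\Big|\sum_{x}\mathbf h(x)q(x)-\frac1n\sum_{i=1}^nq(x_i)\Big|\le\alpha .$$

**Intuition.** The exponential mechanism can be run by adding a random offset to each candidate's score and taking the maximum. Suppose each score is a sum over users. Then the colluders move every score by a small amount that they already know, so they can affect the outcome only among the few candidates near the top. The residual function reveals just those candidates and the gaps between them, and a little noise makes this private.

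For a general algorithm $M$, the candidates are distributions $h$, and the score is the log-likelihood of the data. The analyst runs $M$ on samples from the selected $h$. A duality argument shows that one list of candidates works for all datasets.

**Communication Complexity.** These theorems concern the statistical power of the model. The list of candidates is exponentially long and is obtained non-constructively, and Appendix A adds a much larger overhead. Finding efficient protocols is an open problem.

### 2.2 Negative Results

**Theorem 2.3.** *For all integers $k\ge40$ and $m,t\ge1$, there are a universe $\mathcal X$ with $\ln|\mathcal X|=\Theta(m\ln(tkm))$ and a $(1,0)$-differentially private $M:\mathcal X^k\to\{0,1\}$ with the following property. Every $t$-robustly $(1,\frac1{20nm})$-private protocol that $\frac14$-emulates $M$ has*
$$n\ \ge\ c\cdot t\,k^2m\cdot(km)^{-2/(t+2)}.$$
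*This holds for any number of messages, even with public randomness and a different encoder for each user.*

For $t\ge\ln(km)$ the bound is $\Omega(tk^2m)$. Taking $m=1$ gives a universe of size $\mathrm{poly}(t,k)$ on which Theorems 2.1 and 2.3 agree up to logarithmic factors. In general we do not know whether the right power of $\log|\mathcal X|$ is one or two. We also do not know the right power of $k$ for constant $t$.

| Colluders | Users that always suffice | Users that some $M$ requires |
|---|---|---|
| $t=0$ | $k$, with distinct encoders [BEGI25] | |
| $t=1$ | $\tilde O(k^2\log^2\lvert\mathcal X\rvert)$ | $\tilde\Omega(k^{4/3}\log^{1/3}\lvert\mathcal X\rvert)$ |
| $t\ge\ln(k\ln\lvert\mathcal X\rvert)$ | $\tilde O(tk^2\log^2\lvert\mathcal X\rvert)$ | $\tilde\Omega(tk^2\log\lvert\mathcal X\rvert)$ |
| $t=2n/3$ | | $\lvert\mathcal X\rvert^{\Omega(1)}$ for $k=O(\log\lvert\mathcal X\rvert)$ [CU21] |

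*Table 1: Emulating a $k$-sample central-model algorithm, for $\varepsilon=1$, constant $\beta$, and sufficiently small $\delta$. The middle two rows are proved here.*

### 2.3 Comparison to [BEGI25] and [CU21]

The emulation in [BEGI25] needs no extra users, but it protects against the analyst alone. Theorem 2.3 shows that this guarantee cannot survive even one colluder: for $k=40$ and $t=1$, the required number of users is unbounded as the universe grows.

The bounds in [CU21] rule out an analogue of the exponential mechanism when two thirds of the users collude. For example, estimating all parities of $D$-bit records to constant error then takes $\Omega(2^{D/2})$ users. By Theorem 2.2, $tD^2\cdot\mathrm{polylog}(tD/\delta)$ users suffice against $t\ge1$ colluders.

## 3 Model and Preliminaries

For a distribution or signed measure $P$ on $\mathcal X$, write $\langle P,f\rangle=\sum_xP(x)f(x)$. We write $\mathrm{Var}_h(f)$ for the variance of $f(x)$ when $x\sim h$, and $\mathrm{TV}$ for total variation distance. The concentration bounds we use are in Appendix B.

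### 3.1 Differential Privacy

**Definition 3.1** ([DMNS06])**.** An algorithm $M$ is *$(\varepsilon,\delta)$-differentially private* if $\Pr[M(X)\in T]\le e^\varepsilon\Pr[M(X')\in T]+\delta$ for all events $T$ and all datasets $X,X'$ that differ in one record.

Privacy is preserved by post-processing. We also need a standard decomposition for algorithms that take a single record. We identify $K(y)$ with its distribution.

**Lemma 3.2.** *Let $K$ be $(1,\delta)$-differentially private on single records, and let $K_0=K(y_0)$ for a fixed $y_0$. For each $y$ there is a function $\rho_y$ with values in $[0,e]$ such that $K(y)-\rho_yK_0$ is a nonnegative measure of mass at most $\delta$.*

*Proof.* Let $\rho_y$ be the density of $\min(K(y),eK_0)$ with respect to $K_0$. The remaining mass is $\sup_T\,[K(y)(T)-eK_0(T)]\le\delta$. ∎

### 3.2 Collusion in the Shuffled Model

A protocol consists of an encoder $R$ that maps a record to a fixed number of messages, a shuffler $S$ that permutes all messages uniformly at random, and an analyzer $A$.

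**Definition 3.3** (following [BCJM21])**.** A protocol for $n$ users is *$t$-robustly $(\varepsilon,\delta)$-private* if, for every $H\subseteq[n]$ with $|H|\ge n-t$, the algorithm $(x_i)_{i\in H}\mapsto S\big((R(x_i))_{i\in H}\big)$ is $(\varepsilon,\delta)$-differentially private.

Any public randomness is included in this output. Adding messages is post-processing, so the definition covers colluders who drop out or send arbitrary messages. For the same reason, when $t<n$ it suffices to check $|H|=n-t$. Accuracy is measured when all $n$ users follow the protocol.

For a symmetric function $F$ on $\mathcal W^n$ and $w\in\mathcal W^{n-t}$, the *residual function* of $w$ is $F(w,\cdot)$, defined on $\mathcal W^t$. The following tool is proved in Appendix A.

**Lemma 3.4.** *Let $t<n/3$, let $\mathcal W$ be finite, let $F$ be a symmetric function on $\mathcal W^n$, and let $\eta>0$. There is a shuffled protocol that outputs $F(w_1,\dots,w_n)$ with probability at least $1-\eta$ and has the following property. If $w,w'\in\mathcal W^{n-t}$ have the same residual function, then their shuffled messages are within total variation distance $\eta$.*

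**Corollary 3.5.** *Suppose each user maps its record to a random $w_i\in\mathcal W$ and then runs this protocol. If the residual function of $(w_1,\dots,w_{n-t})$ is $(\varepsilon,\delta')$-differentially private in the records, then the protocol is $t$-robustly $(\varepsilon,\delta'+4\eta)$-private.*

*Proof.* Fix one representative $w$ for each residual function. Encoding and shuffling the representative is post-processing, and the result is $\eta$-close to the true messages. This adds $(1+e^\varepsilon)\eta\le4\eta$ to $\delta'$. ∎

## 4 A Protocol for the Exponential Mechanism

Fix $\Lambda\ge1$, functions $\psi_1,\dots,\psi_d:\mathcal X\to[0,\Lambda]$, and reals $b_1,\dots,b_d$. On a dataset $X$, the exponential mechanism with these additive scores samples from
$$p_X(j)\ \propto\ \exp\Big(b_j+\frac1n\sum_{i=1}^n\psi_j(x_i)\Big).$$

**Theorem 4.1.** *If $n\ge C(\Lambda+\ln d+\ell)(t+\ell^4/\varepsilon^2)$, then there is a $t$-robustly $(\varepsilon,\delta)$-private protocol whose output $\mathbf j$ satisfies*
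$$\Pr[\mathbf j\in T]\le2p_X(T)+1/n\qquad\text{for all }X\in\mathcal X^n\text{ and }T\subseteq[d].$$

### 4.1 The Protocol

Set $J=\lceil\Lambda/\sqrt n\rceil$, $u=\Lambda/(nJ)$, and $N=\lceil2de^{4\ell}\ln n\rceil$. Note that $\ln N=\ln d+O(\ell)$. For $C$ large enough, the hypothesis gives
$$t<\tfrac n3,\quad 5\le\ell\le\tfrac{n}{144},\quad u\le\tfrac1{\sqrt n},\quad J\le\tfrac{\sqrt n}4,\quad ut(J+1)\le\ln2,\quad N^{t/n}\le2.\tag{1}$$

Let $v\in\{0,\dots,n(J+1)\}^d$ be a vector of counts, and let $g\in\mathbb R^d$ be a vector of offsets, which we call a *seed*. We use the following terms.

- The *score* of candidate $j$ is $b_j+uv_j+g_j$.
- Its *gap* is the maximum score minus its own score.
- The *winner* $\mathrm{win}(v,g)$ is the first candidate with gap $0$.
- The *contenders* $\mathrm{Con}(v,g)$ are the candidates with gap at most $\ln2$.

Let $p^v$ be the distribution with $p^v(j)\propto e^{b_j+uv_j}$. The next claim combines a standard property of exponential clocks (cf. [MPVX15]) with Newman's sampling argument [New91].

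**Claim 4.2.** *There are seeds $g^1,\dots,g^N$ such that, for all $v$, all $T\subseteq[d]$, and uniform $s\in[N]$:*

1. $\Pr[\mathrm{win}(v,g^s)\in T]\le p^v(T)+e^{-2\ell}$;
2. $\Pr[\mathrm{Con}(v,g^s)\cap T\ne\emptyset]\le2p^v(T)+e^{-2\ell}$;
3. $\Pr[\,|\mathrm{Con}(v,g^s)|>4\ell\,]\le2e^{-2\ell}$.

*Proof.* First let $g$ have independent standard Gumbel entries. The variables $\tau_j=e^{-(b_j+uv_j+g_j)}$ are then independent exponentials with rates $e^{b_j+uv_j}$. The winner has the smallest $\tau_j$, so it is distributed as $p^v$.

If $T$ contains a contender, then raising the scores in $T$ by $\ln2$ almost surely puts the winner in $T$. That event has probability $2p^v(T)/(1+p^v(T))\le2p^v(T)$.

Now extend each $\tau_j$ to a Poisson process of the same rate, and merge the processes. The number of contenders is at most the number of points in $[\tau_{\min},2\tau_{\min}]$. This number is one plus a Poisson variable whose mean is a standard exponential, so it is geometric with mean $2$. It exceeds $\lceil3\ell\rceil\le4\ell$ with probability at most $2^{-3\ell}\le e^{-2\ell}$.

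Finally, draw $N$ such seeds independently. The claim concerns at most $n^{3d}$ events. By Hoeffding's inequality, the frequency of a given event exceeds its probability by $e^{-2\ell}$ with probability at most $n^{-4d}$. So some choice of seeds works for all the events. ∎

These seeds are fixed as part of the protocol. The users must choose one at random without letting the colluders try many of them. They do so by veto: a seed is used only if every user approves it.

> **Algorithm 1: The exponential mechanism under collusion.**
>
> *User $i$* forms its input $w_i$ as follows, with all choices independent.
> 1. For each $j\in[d]$, round $J\psi_j(x_i)/\Lambda$ up or down, without bias, to an integer $r_{ij}$. Draw a fair bit $c_{ij}$ and record $r_{ij}+c_{ij}$.
> 2. For each $s\in[N]$, record an approval of $s$ with probability $(\ell/N)^{1/n}$.
>
> *The function $F$* sets $v_j=\sum_i(r_{ij}+c_{ij})$. It returns the pairs $(s,\mathrm{win}(v,g^s))$ for all $s$ approved by all $n$ users. The users evaluate $F$ by Lemma 3.4, with $\mathcal W=\{0,\dots,J+1\}^d\times\{0,1\}^N$ and $\eta=e^{-\ell}$.
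>
> *The analyzer* picks a uniformly random returned pair and outputs its winner. If there is none, it outputs $1$.

Both parts of the analysis use the following consequence of Jensen's inequality. For any distribution $p$ on $[d]$ and any $\xi\in\mathbb R^d$,
$$\frac{p(j)e^{\xi_j}}{\sum_{j'}p(j')e^{\xi_{j'}}}\ \le\ p(j)\sum_{j'}p(j')e^{\xi_j-\xi_{j'}}.\tag{2}$$

### 4.2 Privacy Analysis

Consider $n'=n-t$ honest users. In this subsection $v$ is the sum of their count vectors only, and $\mathcal S$ is the set of indices that all of them approve. Their *sketch* consists of $\mathcal S$ and, for each $s\in\mathcal S$, the set $\mathrm{Con}(v,g^s)$ together with the gaps of its members. Let $\mathcal L=\bigcup_{s\in\mathcal S}\mathrm{Con}(v,g^s)$.

**Claim 4.3.** *The sketch determines the residual function.*

*Proof.* Fix $t$ further inputs. The returned indices are the members of $\mathcal S$ that these inputs all approve. By (1), the inputs raise each score by a known amount in $[0,\ln2]$. A non-contender therefore remains strictly below the previous winner. The new winner is a contender, and it is determined by the contenders' gaps and the added amounts. ∎

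Fix neighboring datasets. Couple their roundings so that the unchanged users round identically, and condition on all roundings. The counts are then $a+\mathbf B$ and $a'+\mathbf B$, where $a,a'$ are fixed integer vectors with $\|a-a'\|_\infty\le J$, and the $\mathbf B_j$ are independent $\mathrm{Bin}(n',\frac12)$ variables. It suffices to prove the privacy inequality for each such pair $a,a'$.

Call an execution with $a$ *typical* if $|\mathcal L|\le24\ell^2$ and $\mathbf B_j\le n'/2+\sqrt{2n\ell}$ for all $j\in\mathcal L$.

**Claim 4.4.** *An execution is typical with probability at least $1-e^{-\ell}$.*

*Proof.* Each index lies in $\mathcal S$ with probability $(\ell/N)^{1-t/n}\le2\ell/N$, independently of the other indices and of $\mathbf B$. By the Chernoff bound, $\Pr[|\mathcal S|>6\ell]\le e^{-2\ell}$.

Let $\mathbf T=\{j:\mathbf B_j>n'/2+\sqrt{2n\ell}\}$ and $\xi_j=u(\mathbf B_j-n'/2)$. Hoeffding's bounds give $\Pr[j\in\mathbf T]\le e^{-4\ell}$ and $\mathbb E\,e^{2(\xi_j-\xi_{j'})}\le e$. By (2) and Cauchy–Schwarz,
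$$\mathbb E\,p^{a+\mathbf B}(\mathbf T)\le\sum_{j,j'}p^a(j)p^a(j')\,\mathbb E\big[\mathbb 1\{j\in\mathbf T\}\,e^{\xi_j-\xi_{j'}}\big]\le2e^{-2\ell}.$$

Call an index bad if it has more than $4\ell$ contenders or has a contender in $\mathbf T$. By Claim 4.2, the expected fraction of bad indices is at most $7e^{-2\ell}$. So $\mathcal S$ contains a bad index with probability at most $14\ell e^{-2\ell}$.

If $|\mathcal S|\le6\ell$ and $\mathcal S$ has no bad index, the execution is typical. The total failure probability is at most $(1+14\ell)e^{-2\ell}\le e^{-\ell}$. ∎

The next proof is a noise-shifting argument, like the one used to release the gaps in report-noisy-max [DWZK19].

**Claim 4.5.** *The sketch is $(\varepsilon,e^{-\ell})$-differentially private.*

*Proof.* Fix a sketch value $\sigma$. It determines $\mathcal S$ and $\mathcal L$. Put $D_j=J+a_j-a'_j\in[0,2J]$ for $j\in\mathcal L$, and $D_j=0$ otherwise.

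Suppose $a+B$ produces $\sigma$. Passing to $a'+B+D$ raises the counts in $\mathcal L$ by exactly $J$, and raises all other counts by at most $J$. For every $s\in\mathcal S$, the contenders keep their gaps and no other gap decreases. So $a'+B+D$ also produces $\sigma$.

Next we compare the probabilities of $B$ and $B+D$ in a typical execution. Let $y=2\sqrt{n\ell}$. By (1), $y\le n'/4$, and $B_j+D_j\le n'/2+y$ for $j\in\mathcal L$. For integers $r\ge0$ with $r+1\le n'/2+y$,
$$\frac{\Pr[\mathbf B_j=r]}{\Pr[\mathbf B_j=r+1]}=\frac{r+1}{n'-r}\le\frac{n'/2+y}{n'/2-y}\le1+\frac{8y}{n'}\le1+24\sqrt{\ell/n}.$$
The shift by $D$ consists of at most $24\ell^2\cdot2J$ such unit steps. For $C$ large enough, this gives
$$\ln\frac{\Pr[\mathbf B=B]}{\Pr[\mathbf B=B+D]}\le1152\,\ell^{5/2}\Big(\frac\Lambda n+\frac1{\sqrt n}\Big)\le\varepsilon .$$

The map $B\mapsto B+D$ is injective, and the law of $\mathcal S$ does not depend on the data. Hence
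$$\Pr_a[\text{the sketch is }\sigma\text{ and the execution is typical}]\le e^\varepsilon\Pr_{a'}[\text{the sketch is }\sigma].$$
Sum over the values $\sigma$ in any event and apply Claim 4.4. ∎

By Claims 4.3 and 4.5 and Corollary 3.5, the protocol is $t$-robustly $(\varepsilon,5e^{-\ell})$-private, and $5e^{-\ell}\le\delta$.

### 4.3 Accuracy Analysis

Now let $v$ be the sum over all $n$ users. Then
$$uv_j=\frac1n\sum_i\psi_j(x_i)+\frac{un}2+\xi_j,$$
where the $\xi_j$ are independent. Each $\xi_j$ is $u$ times a sum of $2n$ independent centered variables of range at most $1$. Thus $\mathbb E\,e^{\pm\xi_j}\le e^{u^2n/4}\le e^{1/4}$, and (2) gives $\mathbb E\,p^v(j)\le e^{1/2}p_X(j)\le2p_X(j)$.

The probability that no index is approved by everyone is $(1-\ell/N)^N\le e^{-\ell}$. Otherwise, by symmetry, a uniformly chosen approved index is uniform on $[N]$ and independent of $v$. The evaluation of $F$ fails with probability at most $e^{-\ell}$. By Claim 4.2,
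$$\Pr[\mathbf j\in T]\le2p_X(T)+e^{-2\ell}+2e^{-\ell}\le2p_X(T)+1/n.$$
This proves Theorem 4.1. ∎

## 5 A Protocol for Arbitrary Central-Model Algorithms

### 5.1 The Protocol

The protocol has parameters $\lambda>0$ and $\kappa\in(0,1)$. Let $\mathcal D$ be the set of distributions that give every point of $\mathcal X$ mass at least $\kappa/|\mathcal X|$. Define
$$\Lambda=\lambda\ln(|\mathcal X|/\kappa),\qquad W_P(h)=\exp\big(\lambda\langle P,\ln h\rangle\big).$$
For $h\in\mathcal D$ we have $W_P(h)\in[e^{-\Lambda},1]$. For a dataset $X$ with empirical distribution $\hat P_X$, let
$$P_X=(1-\kappa)\hat P_X+\kappa\cdot\mathrm{Unif}(\mathcal X)\ \in\ \mathcal D.$$

> **Algorithm 2: Emulating $M$.** A list $h_1,\dots,h_d\in\mathcal D$ is fixed in advance.
> 1. Run Algorithm 1 for the distribution $p_X(j)\propto W_{P_X}(h_j)$, and obtain $\mathbf j$.
> 2. The analyzer draws $k$ samples from $h_{\mathbf j}$ and outputs $M$ of those samples.

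Step 1 has the form required by Theorem 4.1. Take
$$\psi_j(x)=(1-\kappa)\lambda\ln\big(|\mathcal X|\,h_j(x)/\kappa\big)\in[0,\Lambda],$$
and let $b_j$ collect the terms that do not depend on the data. Privacy therefore follows from Theorem 4.1. The privacy of $M$ is needed only for accuracy.

### 5.2 Choosing the Candidates

**Definition 5.1.** A random distribution $\mathbf P$ taking finitely many values is *$\lambda$-concentrated around* a distribution $h$ if
$$\mathbb E\,e^{\lambda\langle\mathbf P,f\rangle}\le\langle h,e^f\rangle^\lambda\qquad\text{for every }f:\mathcal X\to\mathbb R.\tag{3}$$

For integer $\lambda$, the empirical distribution of $\lambda$ samples from $h$ satisfies (3) with equality. The key observation is that *every* law on $\mathcal D$ satisfies (3) after it is reweighted by a suitable likelihood. Using linear tilts to remove correlations is in the spirit of [Eld20].

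**Lemma 5.2.** *Let $\nu$ be a finitely supported law on $\mathcal D$. There is an $h\in\mathcal D$ such that $\mathbf P\sim\nu_h$ is $\lambda$-concentrated around $h$, where $\nu_h(P)\propto\nu(P)W_P(h)$.*

*Proof.* Consider $\Phi(h)=\sum_P\nu(P)\prod_xh(x)^{\lambda P(x)}$ on the simplex of all distributions on $\mathcal X$. It is continuous, zero on the boundary, and positive inside. So it has an interior maximizer $h$. For any $f$, let $h'=he^f/\langle h,e^f\rangle$. Then
$$1\ \ge\ \frac{\Phi(h')}{\Phi(h)}=\frac{\mathbb E_{\mathbf P\sim\nu_h}\,e^{\lambda\langle\mathbf P,f\rangle}}{\langle h,e^f\rangle^\lambda},$$
which is (3). The two sides of (3) are equal at $f=0$, so their gradients are equal there. This gives $h=\mathbb E\,\mathbf P$, and hence $h\in\mathcal D$. ∎

Duality turns this into a single list that works for all datasets.

**Lemma 5.3.** *Let $0<a\le\frac13$. Let $L(P,h)\in[0,1]$ be a loss such that $\mathbb E\,L(\mathbf P,h)\le a$ whenever $\mathbf P$ is $\lambda$-concentrated around $h$. Let $\mathcal P\subseteq\mathcal D$ be finite, and put $d=\lceil e^{2\Lambda}a^{-2}\ln(2|\mathcal P|)\rceil$. There are $h_1,\dots,h_d\in\mathcal D$ such that*
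$$\sum_jW_P(h_j)\,L(P,h_j)\le3a\sum_jW_P(h_j)\qquad\text{for all }P\in\mathcal P.$$

*Proof.* For $h\in\mathcal D$, define $z_h\in\mathbb R^{\mathcal P}$ by $z_h(P)=W_P(h)(L(P,h)-2a)$. Suppose the convex hull of these vectors missed the open negative orthant. A separating hyperplane would then give a law $\nu$ on $\mathcal P$ with $\sum_P\nu(P)z_h(P)\ge0$ for all $h\in\mathcal D$. This says that $\mathbb E_{\nu_h}L(\mathbf P,h)\ge2a$ for all $h\in\mathcal D$, which contradicts Lemma 5.2.

So there is a finitely supported law $\mu$ on $\mathcal D$ with $\mathbb E_{h\sim\mu}\,z_h(P)<0$ for every $P\in\mathcal P$. Draw $h_1,\dots,h_d$ independently from $\mu$. For fixed $P$, the variables $W_P(h_j)(L(P,h_j)-3a)$ lie in $[-3a,1-3a]$ and have mean at most $-ae^{-\Lambda}$. By Hoeffding's inequality, their sum is positive with probability at most $\exp(-2da^2e^{-2\Lambda})<1/|\mathcal P|$. A union bound finishes the proof. ∎

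**Corollary 5.4.** *Let $L$ and $a$ be as in Lemma 5.3, and suppose that $\Lambda\ge1$ and*
$$n\ge C\big(\Lambda+\ln(1/a)+\ln|\mathcal X|+\ell\big)\big(t+\ell^4/\varepsilon^2\big).$$
*Then, for a suitable list, Step 1 of Algorithm 2 is $t$-robustly $(\varepsilon,\delta)$-private and satisfies $\mathbb E\,L(P_X,h_{\mathbf j})\le6a+1/n$ for every $X$.*

*Proof.* Apply Lemma 5.3 to $\mathcal P=\{P_X:X\in\mathcal X^n\}$. Since $|\mathcal P|\le|\mathcal X|^n$, we have $\ln d=O(\Lambda+\ln(1/a)+\ln|\mathcal X|+\ell)$, so Theorem 4.1 applies. The expected loss under $p_X$ is at most $3a$. Apply the bound of Theorem 4.1 to the sets $\{j:L(P_X,h_j)>y\}$ and integrate over $y\in[0,1]$. ∎

### 5.3 Accuracy Analysis

It remains to bound the relevant losses under (3). We start with a maximal inequality.

**Lemma 5.5.** *Let $\mathbf P$ be $\lambda$-concentrated around $h$, and let $\zeta>0$. Let $\mathbf f$ be a random function, arbitrarily correlated with $\mathbf P$, from a fixed family of at most $e^I$ functions. If each function in the family takes values in an interval of length $1/\zeta$, then*
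$$\mathbb E\langle\mathbf P-h,\mathbf f\rangle\le\frac I{\lambda\zeta}+\zeta\,\mathbb E\,\mathrm{Var}_h(\mathbf f).$$

*Proof.* Fix $f$ in the family. Apply (3) to $\zeta(f-\langle h,f\rangle)$, and use $e^y\le1+y+y^2$ for $y\le1$. This shows that
$$Y_f=\lambda\zeta\langle\mathbf P-h,f\rangle-\lambda\zeta^2\,\mathrm{Var}_h(f)$$
satisfies $\mathbb E\,e^{Y_f}\le1$. Therefore $\mathbb E\,Y_{\mathbf f}\le\ln\sum_f\mathbb E\,e^{Y_f}\le I$. ∎

Write $\pi(P)$ for the output distribution of $M$ on $k$ samples from $P$. In the next lemma, $\mathbf P$ may be far from $h$ in total variation distance. The point is that a private algorithm cannot notice.

**Lemma 5.6.** *If $M:\mathcal X^k\to\mathcal Z$ is $(1,\delta_0)$-differentially private and $\mathbf P$ is $\lambda$-concentrated around $h$, then*
$$\mathbb E\,\mathrm{TV}\big(\pi(\mathbf P),\pi(h)\big)\le10k\sqrt{\frac{\ln(4|\mathcal X|)}{\lambda}}+k\delta_0 .$$

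*Proof.* Let $\gamma=k^2\ln(4|\mathcal X|)/\lambda$. We may assume that $\gamma\le\frac1{16}$ and $k\delta_0\le1$, since otherwise the bound exceeds $1$.

*Hybrids.* Let $T=T(\mathbf P)$ be an event such that $\pi(\mathbf P)(T)-\pi(h)(T)$ equals the total variation distance. Given $\mathbf P$, draw $x_1,\dots,x_k$ independently from it. For a prefix $y\in\mathcal X^{i-1}$, let $K_y(x)$ run $M$ on $y$, then $x$, then $k-i$ fresh samples from $h$. Define
$$\phi_i(x)=K_{x_{<i}}(x)(T),\qquad V_0=\pi(h)(T),\qquad V_i=\phi_i(x_i).$$
Then $V_{i-1}=\langle h,\phi_i\rangle$ and $\mathbb E[V_k\mid\mathbf P]=\pi(\mathbf P)(T)$. Let $\Sigma=\sum_i\mathbb E\,\mathrm{Var}_h(\phi_i)$. Telescoping $\mathbb E\,V_i$ and $\mathbb E\,V_i^2$ gives
$$\mathbb E\,\mathrm{TV}(\pi(\mathbf P),\pi(h))=\sum_i\mathbb E\langle\mathbf P-h,\phi_i\rangle,\qquad\Sigma\le1+\sum_i\mathbb E\langle\mathbf P-h,-\phi_i^2\rangle.\tag{4}$$

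*Unbiased estimates from small families.* The functions $\phi_i$ depend on $T$, which can take too many values for Lemma 5.5. We replace them by sampled versions, as in Maurey's empirical method.

Each $K_y$ is $(1,\delta_0)$-private. Let $K_{y,0}$ and $\rho_{y,x}$ be the reference distribution and the densities from Lemma 3.2. For every prefix $y$, draw $o_{y,1},\dots,o_{y,2k}$ from $K_{y,0}$, independently of each other and of everything else. With $y=x_{<i}$, put
$$f_i(x)=\frac1k\sum_{j=1}^k\mathbb 1\{o_{y,j}\in T\}\,\rho_{y,x}(o_{y,j})\ \in[0,e].$$
Define $f_i'$ in the same way from the other $k$ draws. Given all the draws, the pair $(f_i,f_i')$ is determined by $y$ and $2k$ membership bits. So it takes at most $(4|\mathcal X|)^k$ values.

Now condition instead on $\mathbf P$ and $x_{<i}$. The functions $f_i$ and $f_i'$ are independent. They have a common mean $\bar\phi_i\ge0$, which satisfies $0\le\phi_i-\bar\phi_i\le\delta_0$. Hence
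$$\mathrm{Var}_h(\bar\phi_i)\le2\,\mathrm{Var}_h(\phi_i)+\frac1{2k},\qquad\mathrm{Var}_h(\bar\phi_i^2)\le4\,\mathrm{Var}_h(\bar\phi_i).$$
For each $x$, the variance of $f_i(x)$ is at most $e/k$, because $\int\rho_{y,x}^2\,dK_{y,0}\le e$. The product $f_i(x)f_i'(x)$ has mean $\bar\phi_i(x)^2$ and variance at most $2e/k+e^2/k^2\le13/k$.

Any random function $f$ satisfies $\mathbb E\,\mathrm{Var}_h(f)\le\mathrm{Var}_h(\mathbb Ef)+\max_x\mathrm{Var}(f(x))$. Summing over $i$ gives
$$\sum_i\mathbb E\,\mathrm{Var}_h(f_i)\le2\Sigma+4,\qquad\sum_i\mathbb E\,\mathrm{Var}_h(f_if_i')\le8\Sigma+15.$$

*Bounding the two sums.* Conditioning on the draws $o_{y,j}$ does not change the law of $\mathbf P$. So Lemma 5.5 applies with $I=k\ln(4|\mathcal X|)$. First apply it to $-f_if_i'$ with $\zeta=\frac1{16}$. Since $0\le\phi_i^2-\bar\phi_i^2\le2\delta_0$, the second part of (4) gives
$$\Sigma\le1+16\gamma+\frac{8\Sigma+15}{16}+2k\delta_0\le5+\frac\Sigma2 .$$
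Thus $\Sigma\le10$. Next apply Lemma 5.5 to $f_i$ with $\zeta=\sqrt{\gamma/24}$. The first part of (4) gives
$$\mathbb E\,\mathrm{TV}(\pi(\mathbf P),\pi(h))\le\frac\gamma\zeta+24\zeta+k\delta_0\le10\sqrt\gamma+k\delta_0 .\qquad∎$$

**Proof of Theorem 2.1.** Take
$$L(P,h)=\mathrm{TV}(\pi(P),\pi(h)),\qquad\lambda=(400k/\beta)^2\ln(4|\mathcal X|),\qquad\kappa=\beta/(4k).$$
By Lemma 5.6 we may use $a=\beta/20$. We have $\Lambda=O\big(k^2\beta^{-2}\ln^2(k|\mathcal X|/\beta)\big)$, so Corollary 5.4 applies. In particular, Algorithm 2 is private.

On a dataset $X$, the output is within $6a+1/n$ of $\pi(P_X)$. In turn, $\pi(P_X)$ is within $k\kappa$ of $\pi(\hat P_X)$. Now let $X\sim P^n$. Sampling $k$ records of $X$ with replacement repeats an index with probability at most $k^2/n$, and otherwise gives $k$ independent samples from $P$. The total distance from $\pi(P)$ is at most $0.3\beta+0.25\beta+(k^2+1)/n\le\beta$. ∎

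**Proof of Theorem 2.2.** Take
$$L(P,h)=\max_{q\in\mathcal Q}|\langle P-h,q\rangle|,\qquad\lambda=100\ln(2|\mathcal Q|)/\alpha^2,\qquad\kappa=\alpha/4 .$$
Apply Lemma 5.5 to the family $\{\pm q:q\in\mathcal Q\}$ with $\zeta=\alpha/5$. Since $\mathrm{Var}_h(q)\le\frac14$, we may use $a=\alpha/10$. Output $h_{\mathbf j}$. By Corollary 5.4, its expected error is at most $6a+1/n+\kappa\le\alpha$. ∎

*Remark.* A trusted curator can sample from $p_X$ exactly, which is $(2\Lambda/n,0)$-private. The proof of Theorem 2.2 therefore also yields pure-private query release at essentially the rate asked about in [NU21]. We claim no priority for that central-model consequence.

## 6 Lower Bounds for the Shuffled Model

In this section we prove Theorem 2.3. We hide correlations inside small groups of users. A curator detects them as soon as it samples two members of one group. A robust protocol cannot detect them unless some group has more than $t+1$ members.

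### 6.1 A Testing Problem

Let $s=\lfloor k/10\rfloor\ge4$ and $G=\lfloor m\binom s2/6\rfloor\ge1$. Then $G=\Theta(mk^2)$ and $20mG\le m^2k^2$. Let $q$ be a prime between $(20m(t+2)G)^2$ and twice that number. In particular, $q\ge3600$.

A record consists of $m$ *fields*. Each field holds a label in $[G]$ and a point in $\mathbb F_q^3$. Thus $|\mathcal X|=(Gq^3)^m$ and $\ln|\mathcal X|=\Theta(m\ln(tkm))$.

For $\theta=(p,a)\in\mathbb F_q^3\times\mathbb F_q$, let $\nu_\theta$ be the uniform distribution on the line $\{p+z(1,a,a^2):z\in\mathbb F_q\}$. We compare two kinds of distributions.

- The *null* distribution is uniform on $\mathcal X$.
- A *planted* distribution has a parameter $\theta_{r,c}$ for each field $r$ and label $c$. Independently in each field $r$, it draws a uniform label $c$ and then a point from $\nu_{\theta_{r,c}}$.

Call two records *linked* if, in some field, their labels agree and the difference $(y_1,y_2,y_3)$ of their points satisfies $y_1y_3=y_2^2$. The algorithm $M$ forms ten disjoint blocks of $s$ samples and counts the blocks that contain a linked pair. It adds Laplace noise of scale $1$ and accepts if the result exceeds $5$. The count has sensitivity $1$, so $M$ is $(1,0)$-private.

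**Claim 6.1.** *$M$ accepts every planted distribution with probability at least $0.95$, and accepts the null distribution with probability at most $0.05$.*

*Proof.* In the planted case, two records that share a label in some field are linked. A block has no such pair with probability at most $\exp(-m\binom s2/G)\le e^{-6}$. So the count is $10$, except with probability at most $10e^{-6}$.

The equation $y_1y_3=y_2^2$ has $q^2$ solutions. In the null case, the count is therefore nonzero with probability at most $10m\binom s2/(Gq)\le120/q$.

In either case, the noise causes an error with probability at most $e^{-5}/2$. ∎

### 6.2 Small Groups Cannot Be Detected

Let $U$ be the uniform distribution on $\mathbb F_q^3$. Write $K(\nu)$ for the output distribution of $K$ on an input drawn from $\nu$.

**Lemma 6.2.** *If $K$ is $(1,\delta)$-differentially private on single points of $\mathbb F_q^3$, then for uniform $\theta$,*
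$$\mathbb E_\theta\,\mathrm{TV}\big(K(\nu_\theta),K(U)\big)\le q^{-1/2}+\delta .$$

*Proof.* Let $f:\mathbb F_q^3\to[0,e]$. Averaging over a line keeps exactly the Fourier coefficients whose frequencies are orthogonal to its direction. A nonzero polynomial of degree at most two has at most two roots. So
$$\mathbb E_\theta\langle\nu_\theta-U,f\rangle^2=\sum_{\xi\ne0}|\hat f(\xi)|^2\Pr_a[\xi_1+\xi_2a+\xi_3a^2=0]\le\frac2q\,\mathrm{Var}_U(f)\le\frac{e^2}{2q}.$$
Take $K_0$ and $\rho_y$ from Lemma 3.2, and put $f_o(y)=\rho_y(o)$. The total variation distance is at most $\frac12\int|\langle\nu_\theta-U,f_o\rangle|\,dK_0(o)+\delta$. Its expectation is at most $e/\sqrt{8q}+\delta\le q^{-1/2}+\delta$. ∎

The next lemma applies the hybrid argument of [BCJM21, CU21] inside one group.

**Lemma 6.3.** *Consider a $t$-robustly $(1,\delta)$-private protocol, a field $r$, and a set $\mathcal G$ of at most $t+1$ users. Fix all of the data except the points that $\mathcal G$ holds in field $r$. Draw those points independently from $U$ in one experiment. In the other, draw them independently from $\nu_\theta$ for a single uniform $\theta$. The analyst's views in the two experiments are within distance $|\mathcal G|(q^{-1/2}+\delta)$.*

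*Proof.* Fix $\theta$, and switch the users of $\mathcal G$ from $\nu_\theta$ to $U$ one at a time. For the step that switches user $i$, let $K_i(y)$ be the shuffled messages of all users outside $\mathcal G\setminus\{i\}$ when user $i$ holds the point $y$. Include any public randomness in $K_i(y)$.

There are at least $n-t$ such users, so $K_i$ is $(1,\delta)$-private. Moreover, $K_i$ does not depend on $\theta$. On both sides of the step, the full view is the same post-processing of the output of $K_i$. So the step costs at most $\mathrm{TV}(K_i(\nu_\theta),K_i(U))$. Sum over $i$, average over $\theta$, and apply Lemma 6.2. ∎

### 6.3 Proof of Theorem 2.3

Suppose that
$$n\le n_*=\frac{(t+2)G}{e}\,(20mG)^{-1/(t+2)}.$$
Compare the null distribution with a planted distribution whose parameters $\theta_{r,c}$ are independent and uniform. The labels have the same law in both cases. Let $\mathcal G_{r,c}$ be the set of users who have label $c$ in field $r$. The probability that some such group has $t+2$ or more members is at most
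$$mG\binom n{t+2}G^{-(t+2)}\le mG\Big(\frac{en}{(t+2)G}\Big)^{t+2}\le\frac1{20}.$$

Condition on labels for which all groups are smaller, and switch the groups from planted to uniform one at a time. The parameter $\theta_{r,c}$ affects only the points of $\mathcal G_{r,c}$ in field $r$. So Lemma 6.3 applies to each switch, after conditioning on the rest of the data. The group sizes sum to $nm$. Hence the analyst's two views are within distance
$$\frac1{20}+\frac{nm}{\sqrt q}+nm\delta\le\frac3{20}.$$

By Claim 6.1, a protocol that $\frac14$-emulates $M$ distinguishes the two cases with advantage at least $0.4$. This is a contradiction. Therefore $n>n_*\ge c\,t\,k^2m\,(km)^{-2/(t+2)}$. ∎

## Appendix A: Revealing Only the Residual Function

Here we prove Lemma 3.4. We make no attempt to optimize its communication or the threshold $n/3$.

An *additive encoding* of a function $F$ with error $\eta$ consists of a finite abelian group, randomized maps $E_1,\dots,E_n$ into that group, and a decoder. The decoder must recover $F(w)$ from $\sum_iE_i(w_i)$ with probability at least $1-\eta$. We use two known results.

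**Theorem A.1** ([BEGI25], two-party case)**.** *For every $\eta>0$, every function $f(w_1,w_2)$ on a finite domain has an additive encoding with error $\eta$ in which $E_1(w_1)+E_2(w_2)$ is within total variation distance $\eta$ of a distribution that depends only on $f(w_1,w_2)$.*

**Theorem A.2** ([IKOS06])**.** *For every finite abelian group, every $n'\ge1$, and every $\eta>0$, there is a shuffled-model encoder for group elements with two properties. The shuffled messages of any number of users determine the sum of their inputs. For $n'$ users, two input lists with the same sum give $\eta$-close shuffled messages.*

We compile an interactive computation on replicated secret shares, as in [Mau06], into a single sum. Each branch of the computation uses fresh randomness, as in resettable protocols [CGGM00].

### A.1 Compiling Programs into Sums

A *program* for $n$ parties is a fixed finite sequence of instructions. Each party has a state from a finite set, which is initially its input. There are two kinds of instructions.

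- **Coin$(i)$.** Party $i$ samples from a distribution determined by its state, and appends the result to its state.
- **Agree$(U,\Gamma)$**, for a nonempty $U\subseteq[n]$ and a finite abelian group $\Gamma$. Each member of $U$ computes from its state a set of *accepted* values in $\Gamma$. A value accepted by all members is appended to each member's state.

The program *computes* $F$ if, in every run on any input $w$, each Agree instruction has exactly one commonly accepted value and party 1 finally outputs $F(w)$.

Fix $H\subseteq[n]$, and let $s,s'$ be tuples of states for the parties in $H$. At an Agree instruction, let $A(s)$ be the set of values accepted by all of $U\cap H$. If $U\cap H$ is empty, then $A(s)=\Gamma$. Write $s\cdot y$ for $s$ with $y$ appended to the states of $U\cap H$.

We define when $s$ and $s'$ are *matched* by backward induction over the program.

- At the end, they are matched if $1\notin H$ or if party 1 has the same output in both.
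- Before Coin$(i)$ with $i\notin H$, they are matched if they are matched after it.
- Before Coin$(i)$ with $i\in H$, they are matched if some coupling of the two coins always yields matched tuples.
- Before Agree, they are matched if one of the following rules holds.
  - *Open rule:* $A(s)=A(s')$, and $s\cdot y$ and $s'\cdot y$ are matched for every $y\in A(s)$.
  - *Hidden rule:* $U\subseteq H$, $A(s)=\{y\}$, $A(s')=\{y'\}$, and $s\cdot y$ and $s'\cdot y'$ are matched.

**Lemma A.3.** *Suppose a program computes $F$. For every $\eta>0$, there is an additive encoding of $F$ with error $\eta$ such that, for every $H$, matched inputs give $\eta$-close sums $\sum_{i\in H}E_i(w_i)$.*

*Proof.* We use backward induction. For each position in the program and every $\eta>0$, we construct encoders of the states at that position with two properties. First, the sum for any full tuple reachable from input $w$ decodes to $F(w)$ with error at most $\eta$. Second, matched tuples give $\eta$-close sums over $H$.

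At the end of the program, party 1 writes its output as a group element and the other parties write $0$. Before a Coin instruction, the party samples its coin and applies its next encoder. The second property then follows from the convexity of total variation distance.

Now consider Agree$(U,\Gamma)$. Let $E_i^+$ be encoders for the next position, with group $G^+$ and parameter $\eta^+=\eta/(2|\Gamma|^{|U|})$. Choose $r$ with $|\Gamma|2^{-r}\le\eta/4$. The new group contains one *cell* $G^+\times\mathbb Z_2^r$ for each $c\in\Gamma^U$. We call the second coordinate of a cell its *tag*. The new group also contains one component for each pair of members of $U$. The parties encode as follows.

1. Each member $i$ draws a uniform pad $p_i\in\Gamma$.
2. To cell $c$, a non-member $i$ contributes $(E_i^+(s_i),0)$. A member $i$ contributes $(E_i^+(s_i,c_i-p_i),0)$ if it accepts $c_i-p_i$, and a uniform element otherwise. Every cell uses fresh randomness.
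3. For each pair $i<j$ of members, party $i$ adds an independent uniform mask $\kappa_c^{ij}$ to every cell $c$. In their own component, parties $i$ and $j$ apply Theorem A.1, with error $\eta/(4n^2)$, to the function
$$\big((p_i,\kappa^{ij}),\,p_j\big)\ \mapsto\ \Big(p_i-p_j,\ (\kappa_c^{ij})_{c\,:\,c_i-c_j=p_i-p_j}\Big).$$

*Decoding.* The decoder recovers the output of every pair. This lets it unmask the $|\Gamma|$ cells of the form $(p_i+y)_{i\in U}$. The cell of the commonly accepted $y$ has tag $0$, and the others have uniform tags. The decoder applies the next decoder to a cell with tag $0$. Its error is at most $\eta/8+\eta/4+\eta^+\le\eta$.

*Closeness.* Consider the sum over $H$. For each pair inside $U\cap H$, replace its component by the distribution in Theorem A.1 that depends only on the pair's output. Doing this for both $s$ and $s'$ costs at most $\eta/4$.

Condition on the pads of $U\cap H$, on the pair components, and on the masks that are output by pairs inside $H$. Also condition on the masks of pairs with only one member in $H$. The joint law of these variables does not depend on the states.

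Given these variables, the cells are independent. If $c_i-p_i\ne c_j-p_j$ for some $i,j\in U\cap H$, then cell $c$ carries a mask that appears nowhere else, so it is uniform. Otherwise, let $y$ be the common value of $c_i-p_i$, chosen arbitrarily if $U\cap H$ is empty. If $y\notin A(s)$, the cell is again uniform. If $y\in A(s)$, the cell is a fixed shift of a fresh next-position sum for $s\cdot y$, with tag $0$.

Under the open rule, use the same conditioned values for $s$ and $s'$. Each of the $|\Gamma|^{|U|}$ cells then contributes at most $\eta^+$ to the distance.

Under the hidden rule, couple the pads by $p_i'=p_i+y-y'$. This preserves the output of every pair and the position of the only non-uniform cell. That cell contributes at most $\eta^+$.

In both cases the total distance is at most $\eta$. ∎

### A.2 A Program for Any Function

**Lemma A.4.** *Let $t<n/3$. Every function $F$ on $\mathcal W^n$ is computed by a program with the following property. For every $H$ of size $n-t$, any two inputs $w_H,w_H'$ with $F(w_H,\cdot)=F(w_H',\cdot)$ are matched.*

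*Proof.* Represent inputs by bit strings, through a surjection onto $\mathcal W$, and write $F$ as a circuit of NAND gates. Call a set of $n-t$ parties a *quorum*. A bit $a$ is *shared* if the members of each quorum $Q$ hold a common bit $a_Q$, and $\sum_Qa_Q=a$ over $\mathbb F_2$.

A set $U$ whose members all hold a bit $z$ shares it by the following subroutine, Deal$(U,z)$.

1. The first member of $U$ draws a uniform vector $(z_Q)_Q$ with sum $z$.
2. The set $U$ runs Agree on a vector. The first member accepts only its own vector. The other members accept every vector with sum $z$.
3. For each quorum $Q$, the set $U\cup Q$ runs Agree on a bit. Members of $U$ accept only entry $Q$ of the agreed vector. The other parties accept both bits.

The program begins with each party $i$ dealing its input bits, with $U=\{i\}$. For a gate $1+ab$, and for each ordered pair of quorums $Q,Q'$, the set $Q\cap Q'$ deals $a_Qb_{Q'}$. Each quorum adds up the bits it receives, and one fixed quorum also adds $1$. Finally, for each output wire $a$ and each quorum $Q$, all parties run Agree on a bit. Members of $Q$ accept only $a_Q$, and the others accept both bits. Party 1 adds these bits. This program computes $F$.

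Now fix $H$, which is itself a quorum, and follow the two runs from $w_H$ and $w_H'$ together. We specify a coupling at each Coin instruction and a rule at each Agree instruction. Whichever values arise under the open rule, we maintain three facts.

- In each run, the parties of $Q\cap H$ agree on every share of $Q$. This set is never empty.
- The shares of every quorum $Q\ne H$ are equal in the two runs.
- The shared wire values are the correct ones for the inputs $(w_H,\tilde w)$ and $(w_H',\tilde w)$ respectively, for a single $\tilde w$ common to both runs.

Each call to Deal falls into one of three cases.

*Case $U\subseteq H$.* The dealt bits $z,z'$ may differ. Couple the two vectors so that they agree outside entry $H$, and differ by $z+z'$ in entry $H$. Use the hidden rule in Step 2, and in Step 3 for $Q=H$. Use the open rule for every other $Q$.

*Case $U=\{i\}$ with $i\notin H$, dealing an input bit.* No party in $H$ rejects any value. Use the open rule throughout. Define the corresponding bit of $\tilde w$ as the sum of the values in Step 3.

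*Case $U=Q\cap Q'\not\subseteq H$, at a gate.* Neither $Q$ nor $Q'$ equals $H$, so the dealt bit $z$ is the same in both runs. Couple the coins identically and use the open rule throughout. Since $|U|\ge n-2t>t$, the set $U$ contains a party of $H$. That party ensures that the agreed vector sums to $z$ and that Step 3 delivers its entries.

In the output phase, the two runs have the same output, because the residual functions are equal. All shares other than those of $H$ are equal, so the shares of $H$ on the output wires are equal too. The open rule therefore applies to each remaining instruction, and the runs end with the same output. ∎

### A.3 Proof of Lemma 3.4

It remains to make the encoders identical. Choose an integer $N_0\ge\max(n,3n^2/\eta)$. By Lemmas A.3 and A.4, there is an additive encoding $(E_i)$ of $F$, over a group $G_0$, whose error and closeness parameter are both $\eta/(3\binom{N_0}n)$.

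Each user draws a uniform identifier $\iota\in[N_0]$ and forms an element of
$$\mathbb Z_{n+1}^{N_0}\times\prod_{I\subseteq[N_0],\ |I|=n}G_0 .$$
The first component is the indicator vector of $\iota$. If $\iota$ is the $i$-th element of $I$, then component $I$ is a fresh application of $E_i$ to the user's input. If $\iota\notin I$, then component $I$ is uniform. The user sends this element using Theorem A.2, with $n'=n-t$ and error $\eta/3$.

The identifiers are distinct except with probability $\eta/3$. When all $n$ users take part, the analyst reads their set $I$ of identifiers from the first component and decodes component $I$. Since $F$ is symmetric, the result is correct except with total probability $\eta$.

For $n-t$ users, condition on distinct identifiers. The components of the sum are then independent. A component whose set $I$ omits one of the identifiers is uniform. Any other component is a sum of encodings over $n-t$ of the $n$ positions. By symmetry, $w$ and $w'$ have the same residual function in those positions, so this component is $\eta/(3\binom{N_0}n)$-close under $w$ and $w'$. Adding the errors of the components, the identifiers, and Theorem A.2 gives at most $\eta$. ∎

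## Appendix B: Concentration Inequalities

**Hoeffding's bounds.** Let $Y$ be a sum of $r$ independent variables, each taking values in an interval of length $1$. For every real $\zeta$ and every $y\ge0$,
$$\mathbb E\,e^{\zeta(Y-\mathbb EY)}\le e^{\zeta^2r/8},\qquad\Pr[Y\ge\mathbb EY+y]\le e^{-2y^2/r}.$$

**Chernoff bound.** If $Y$ is a sum of independent $\{0,1\}$-valued variables and $\mathbb EY\le\mu$, then $\Pr[Y\ge3\mu]\le e^{-\mu}$.
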